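\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\Xhat}{\widehat{X}}
\newcommand{\hhat}{\widehat{h}}
\newcommand{\wbar}{\overline{w}}
\newcommand{\eps}{\epsilon}
\newcommand{\EB}{\textnormal{\tiny EB}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A pathwise converse to empirical Bernstein confidence\\ sequences for scalars and matrices}
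\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Bernstein bounds turn an online forecaster into a confidence sequence (CS) for the average conditional mean of bounded observations. We prove that this construction can be reversed. From any valid CS we extract one deterministic forecaster such that, on every individual data sequence, the envelope of the CS is as wide as a time-uniform multiplier bootstrap band for the forecaster's residuals. This holds in every norm up to absolute constants, and in fixed dimension with leading constant one. Consequently, the optimal width on a set of sequences is determined by the optimal forecasting loss on that set: asymptotically exactly for scalars, and up to dimension-free constants in $\ell_p$ and Schatten norms, $1<p<\infty$. For $d\times d$ matrices in operator norm, a single closed-form empirical Bernstein CS competes with any countable family of valid CSs, at all times and on all sequences, up to a factor of order $\sqrt{\log d+\log\log t}$ and additive logarithmic terms.
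\end{abstract}

\section{Introduction}

Suppose we observe $X_1,X_2,\dots$ in a bounded set $\cX\subset\R^D$, with no assumption on their joint law, and wish to track the average conditional mean $\mu_t=t^{-1}\sum_{i\le t}\E[X_i\mid X_1,\dots,X_{i-1}]$. A $(1-\alpha)$-confidence sequence (CS) is a sequence of sets $C_t=C_t(X_1,\dots,X_t)$ with
\begin{equation}\label{eq:cs}
P(\mu_t\in C_t\text{ for all }t\ge1)\ge1-\alpha\quad\text{for every law }P\text{ on }\cX^\infty .
\end{equation}

The variance-adaptive solutions to this problem share one design \cite{hrms,mineiro,cr}. The statistician issues a forecast $\Xhat_i$ before seeing $X_i$, and computes the width from the residuals $r_i=X_i-\Xhat_i$. For scalars and symmetric matrices the governing quantity is $V_t=\sum_{i\le t}r_i^2$, or a close relative of it. Any forecaster may be used, since a poor one costs width but not coverage. Chugg and Ramdas \cite{cr} recently gave closed-form bounds of this kind for both scalars and matrices.

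This literature refines the map from residuals to widths. It leaves open whether forecasting is needed at all. A CS can examine $X_1,\dots,X_t$ together. It may fit models in hindsight, shrink its center, choose its shape from the data, or be tuned to be very narrow on a favored family of sequences. Can such a procedure beat every forecaster? We show that it cannot.

\paragraph{Main results.}
Fix a norm. Let $W_t$ be half the diameter of $C_t$, and let $\wbar_t=\max_{s\le t}sW_s$. For a fixed data sequence, multiply the residuals of a forecaster by independent random signs $\eps_i$ or standard Gaussians $g_i$, as in the wild bootstrap \cite{wu}:
\[
R_t=\sum_{i\le t}\eps_ir_i,\qquad G_t=\sum_{i\le t}g_ir_i .
\]
We write $\PP$ for probability over the multipliers alone. Theorem~\ref{thm:free} shows that if $\cX$ has diameter at most one and $\alpha\le0.05$, then every $(1-\alpha)$-CS has a forecaster for which
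\begin{equation}\label{eq:intro1}
\PP\big(\|R_t\|\le76\,\wbar_t+38\text{ for all }t\big)\ge1-\alpha\quad\text{on every data sequence.}
\end{equation}
The constants depend on neither the norm nor the dimension. Theorem~\ref{thm:sharp} gives the sharp leading constant in fixed dimension: there is a forecaster such that, for all $\delta>0$,
\begin{equation}\label{eq:intro2}
\PP\big(\|G_t\|\le(1+\delta)\wbar_t+c_\delta\text{ for all }t\big)\ge1-\alpha\quad\text{on every data sequence.}
\end{equation}

Efficiency bounds usually hold on average, in the worst case, or outside a set of superefficiency. These bounds have no exceptional sequences. Wherever a valid CS is narrow, one and the same forecaster, which sees only the past, has predicted the data well.

Combined with upper bounds, they identify inference with forecasting. For example, let $A\subset[0,1]^n$ be a set of sequences, and let $v$ be the least cumulative squared error that a forecaster can guarantee on $A$. The least value of $\wbar_n$ that a CS can guarantee on $A$ is then $(q_\alpha+o(1))\sqrt v$ as $v\to\infty$, where $q_\alpha$ is the $(1-\alpha)$-quantile of $\sup_{s\le1}|B_s|$ for a Brownian motion $B$. No other feature of $A$ matters. Table~\ref{tab} lists the comparisons we obtain.

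\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
\emph{Setting}&\emph{Comparison}&\emph{Leading factor}&\emph{Result}\\\hline
Any norm&lower bound, each sequence&absolute constant&Thm~\ref{thm:free}\\
Any norm, fixed $D$&lower bound, each sequence&$1+o(1)$&Thm~\ref{thm:sharp}\\
$\ell_p$, Schatten-$p$&two-sided, each set&depends on $p,\alpha$&Cor~\ref{cor:umd}\\
Scalars&two-sided, each set&$1+o(1)$&Cor~\ref{cor:scalar}\\
Operator norm&domination, each sequence&$\sqrt{\log(d/\alpha)+\log\log t}$&Thm~\ref{thm:matrix}
\end{tabular}
\caption{How closely the width of a valid CS is tied to the residuals of a forecaster.}\label{tab}
\end{table}

The proofs use the fact that one law for the data is a mixture of many laws with different conditional means. A valid CS must cover these targets simultaneously. We construct mixtures in which the spread of the targets, given the data, is that of a bootstrap walk. A minimax argument then passes from every law to every sequence, at the price of a randomized forecaster. Finally we remove the randomization by online aggregation.

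\paragraph{Contributions.}
\begin{enumerate}
\item We prove a dimension-free lower bound for arbitrary CSs, in every norm and on every sequence, and a version with the sharp constant in fixed dimension.
\item We deduce that optimal widths and optimal forecasting losses determine one another for scalars and for a large class of vector and matrix norms.
\item We show that the matrix empirical Bernstein CS, run with a suitable forecaster, nearly dominates any countable family of competitors.
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:tools} develops three lemmas linking coverage to forecasting. Section~\ref{sec:free} gives the dimension-free converse, Section~\ref{sec:sharp} the sharp one, and Section~\ref{sec:matrix} treats matrices. Related work is discussed in Appendix~\ref{app:related}, and the longer proofs are in Appendix~\ref{app:proofs}.

\subsection{State-of-the-art bounds}

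For scalars and any forecaster, Howard et al.\ \cite{hrms} give CSs with $tW_t$ of order $\sqrt{V_t\log\log V_t}$. Mineiro \cite{mineiro} gives a supermartingale that dominates theirs. For matrices we use the following result of Chugg and Ramdas \cite[Lemma 5.1]{cr}. Let $\psi_E(y)=-\log(1-y)-y$. If $X_i$ and the predictable $\Xhat_i$ are symmetric $d\times d$ matrices with eigenvalues in $[0,1)$, then for $|\xi|\le1$,
\begin{equation}\label{eq:cr}
\tr\exp\Big\{\xi\,t(\Xbar_t-\mu_t)-\xi^2\sum_{i\le t}\psi_E(|X_i-\Xhat_i|)\Big\}
\end{equation}
is a nonnegative supermartingale starting at $d$. Here $\Xbar_t$ is the sample mean.

The optimality results we know of concern a fixed parameter. They include lower bounds under iid sampling \cite{farrell,sr,dh} and complete class theorems for testing a fixed constraint on the conditional means \cite{clerico1,clerico2}. They do not describe which widths are attainable under \eqref{eq:cs} on a given sequence.

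\subsection{Notation and conventions}

The set $\cX$ is bounded and Borel, $\cY$ is its closed convex hull, and $\Delta=\cY-\cY$. We write $|\cdot|$ for the Euclidean norm of a vector and $\Ball$ for the closed Euclidean unit ball. Replacing $C_t$ by the closed convex hull of $C_t\cap\cY$ preserves coverage and increases no diameter, so we take each $C_t$ to be a closed convex subset of $\cY$. It is nonempty, by \eqref{eq:cs} for point masses. Our lower bounds use \eqref{eq:cs} only for finitely supported laws.

The \emph{envelope} $K_t$ of a CS is the closed convex hull of $\bigcup_{s\le t}\frac s2(C_s-C_s)$. These sets are compact, convex, symmetric and increasing in $t$. In any norm $K_t$ has radius $\wbar_t$, and we write $\rho_t$ for its Euclidean radius.

A \emph{forecaster} is a map $f$ from finite sequences in $\cX$ to $\cY$. Its residuals on a sequence $x$ are $r_i^f=x_i-f(x_{<i})$. We drop the superscript from $r_i^f,R_t^f,G_t^f,V_t^f$ when $f$ is clear. Forecasters form a compact space in the product topology, and a \emph{randomized forecaster} is a Radon probability measure $\Pi$ on this space. For a finitely supported law $P$ on $\cX^n$, let $f^P$ forecast the conditional mean under $P$, and anything after a prefix of probability zero. Measurability of $f$ matters only when we build a CS from it, and is handled by Lemma~\ref{lem:meas}.

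\section{From coverage to forecasting}\label{sec:tools}

We start with a symmetrization inequality that holds for every CS.

\begin{lemma}[Symmetrization]\label{lem:sym}
Let $(C_t)$ be a $(1-\alpha)$-CS and let $P$ be finitely supported on $\cX^n$. For any fixed signs $\eps_1,\dots,\eps_n$, the residuals of $f^P$ satisfy
\[
P\Big(\exists t\le n:\ \sum_{i\le t}\eps_ir_i\notin t(C_t-C_t)\Big)\le2\alpha .
\]
\end{lemma}
\begin{proof}
Fix $I\subset\{1,\dots,n\}$. Independently for each prefix $y$ of positive probability, draw $\omega_y$ from the conditional law $P(\cdot\mid y)$ of the next observation. Given $\omega$, let $P^\omega$ be the law that sets $X_i=\omega_{X_{<i}}$ for $i\in I$ and draws $X_i$ from $P(\cdot\mid X_{<i})$ for $i\notin I$. Under $P^\omega$, an observation with index in $I$ equals its conditional mean. Hence $t\mu_t$ almost surely equals
\[
m_t^I:=\sum_{i\le t}f^P(X_{<i})+\sum_{i\le t,\ i\in I}r_i .
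\]
The event $\{\exists t\le n:m_t^I\notin tC_t\}$ does not depend on $\omega$ and has $P^\omega$-probability at most $\alpha$. Since $P^\omega$ averages to $P$, its $P$-probability is at most $\alpha$. Apply this to $I=\{i:\eps_i=1\}$ and to $I^c$, and note that $m_t^I-m_t^{I^c}=\sum_{i\le t}\eps_ir_i$.
\end{proof}

The forecaster $f^P$ knows the law. The next lemma dispenses with this knowledge. It is a form of Sandroni's theorem that a test passed by true forecasts can be passed by an ignorant randomized forecaster \cite{sandroni}.

\begin{lemma}[Minimax]\label{lem:minimax}
For each finite sequence $x$, let $b(f,x)\in[0,1]$ be a lower semicontinuous function of the forecasts of $f$ along $x$. Suppose $b(f,x)$ does not decrease when $x$ is extended. If $\E_P\,b(f^P,X)\le\gamma$ for all $n$ and all finitely supported $P$ on $\cX^n$, then some $\Pi$ satisfies $\int b(f,x)\,\Pi(df)\le\gamma$ for every $x$.
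\end{lemma}
\begin{proof}
The randomized forecasters form a weak-$*$ compact set, and each $x$ imposes a closed constraint on $\Pi$. By compactness and monotonicity, it suffices to meet the constraints for $x$ in a finite set $A\subset\cX^n$. Let $U\subset\R^A$ consist of the vectors that dominate $(\int b(f,x)\Pi(df))_{x\in A}$ coordinatewise for some $\Pi$. This set is convex, closed and upward closed. If $(\gamma,\dots,\gamma)\notin U$, separation gives a probability vector $P$ on $A$ with $\sum_xP(x)u_x>\gamma$ for all $u\in U$. The point mass at $f^P$ contradicts this.
\end{proof}

By Fatou's lemma, the probability that $R^f$ or $G^f$ leaves a given sequence of closed sets is lower semicontinuous in $f$. Averaging Lemma~\ref{lem:sym} over the signs therefore yields our first pathwise statement.

\begin{proposition}\label{prop:random}
For every $(1-\alpha)$-CS there is a randomized forecaster $\Pi$ such that, on every sequence in $\cX^\infty$,
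\[
\int\PP\big(\exists t:\ R_t^f\notin t(C_t-C_t)\big)\,\Pi(df)\le2\alpha .
\]
\end{proposition}

Averaging $f$ under $\Pi$ does not give a good deterministic forecaster, because a positive fraction of the forecasters may be very poor on any given sequence. One remedy is to aggregate them in the Loewner order.

\begin{lemma}[Aggregation]\label{lem:agg}
Let $q(r)=rr^\top$, or let $q(r)=r^2$ if the observations are symmetric matrices. Suppose $q(r)$ is $m\times m$ and $q(r)\preceq I$ on $\Delta$. For every $\Pi$ and $\eta\in(0,1/8]$ there is a forecaster whose residuals satisfy, on every sequence and at every time,
\begin{equation}\label{eq:agg}
\int\tr\exp\Big\{\eta\sum_{i\le t}\big[(1-4\eta)q(r_i)-q(r_i^f)\big]\Big\}\,\Pi(df)\le m .
\end{equation}
The procedure, and the sum, may also be started after any given prefix.
\end{lemma}
\begin{proof}
Let $E_f$ be the matrix exponential in \eqref{eq:agg} at time $t-1$. Forecast a minimizer $y^*$ over $\cY$ of the nonnegative convex quadratic
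\[
\Psi(y)=\int\tr\big[E_f\,q(y-f(x_{<t}))\big]\,\Pi(df).
\]
Put $A=q(x_t-y^*)$ and $B_f=q(r_t^f)$. Expanding $\Psi$ around $y^*$ and using first-order optimality gives
\[
\int\tr(E_fB_f)\,\Pi(df)=\Psi(x_t)\ge\Psi(y^*)+\int\tr(E_fA)\,\Pi(df)\ge\int\tr(E_fA)\,\Pi(df).
\]
The new term in the exponent is $Y_f=\eta[(1-4\eta)A-B_f]$. Its eigenvalues lie in $[-1,1]$, and $Y_f^2\preceq2\eta^2(A^2+B_f^2)\preceq2\eta^2(A+B_f)$. Hence
\[
e^{Y_f}\preceq I+Y_f+Y_f^2\preceq I+(\eta-2\eta^2)(A-B_f).
\]
By the Golden--Thompson inequality, the left side of \eqref{eq:agg} is at most $\int\tr(E_fe^{Y_f})\,\Pi(df)\le\int\tr E_f\,\Pi(df)$. It is thus nonincreasing in $t$, and it starts at $m$.
\end{proof}

\section{A dimension-free converse}\label{sec:free}

Lemma~\ref{lem:agg} costs a logarithm of the dimension. A different rule avoids this cost: average only those forecasters whose bootstrap walks have so far been likely to stay inside the envelope.

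\begin{theorem}\label{thm:free}
Let $\alpha\le1/20$, and let $(C_t)$ be any $(1-\alpha)$-CS, with envelope $(K_t)$. There is a deterministic forecaster such that, on every sequence in $\cX^\infty$,
\[
\PP\big(R_t\in76K_t+38\Delta\text{ for all }t\ge1\big)\ge1-\alpha .
\]
\end{theorem}

The proof is in Appendix~\ref{pf:free}. The statement involves no norm, so one forecaster satisfies \eqref{eq:intro1} in all norms for which $\cX$ has diameter at most one. The centers and shapes of the sets $C_t$ may depend on the data in any way.

\subsection{Optimal width on a set of sequences}

Fix a norm and a nonempty Borel set $A\subset\cX^n$. Define
\[
w_\alpha(A)=\inf_{(C_t)}\ \sup_{x\in A}\wbar_n,\qquad
L(A)=\inf_f\ \sup_{x\in A}\big(\E_\eps\|R_n^f\|^2\big)^{1/2}.
\]
The first infimum is over all $(1-\alpha)$-CSs, which must cover whether or not the data fall in $A$. In the Euclidean norm, $L(A)^2$ is the minimax cumulative squared error of online prediction on $A$.

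Let $\beta$ be the UMD constant of the norm, that is, the largest factor by which changing the signs of martingale differences can increase the $L^2$ norm of their sum. It equals one for Euclidean norms. For $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$ it is bounded in terms of $p$ alone \cite{hnvw}.

\begin{corollary}\label{cor:umd}
If $\cX$ has diameter at most one and $\alpha\le1/20$, then for an absolute constant $c>0$,
\[
cL(A)-1\ \le\ w_\alpha(A)\ \le\ 2\beta^2\alpha^{-1/2}\,(L(A)+3).
\]
\end{corollary}

The proof is in Appendix~\ref{pf:umd}. Its upper bound uses standard martingale inequalities, and the lower bound is the new part. In particular, every lower bound on the minimax squared error of online prediction is also a lower bound on the widths of CSs.

\section{Sharp constants and iterated logarithm rates}\label{sec:sharp}

Lemma~\ref{lem:sym} compares the bootstrap walk with the diameter of the CS rather than its radius. In high dimension this factor of two cannot be avoided as $\alpha\to0$ (Appendix~\ref{app:two}). In fixed dimension it can be removed.

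\begin{theorem}\label{thm:sharp}
Let $\cX\subset\R^D$ have Euclidean diameter at most one, let $\alpha\in(0,1)$, and let $(C_t)$ be any $(1-\alpha)$-CS. There is a deterministic forecaster such that, for every $\delta>0$ and every sequence in $\cX^\infty$,
\[
\PP\big(G_t\in K_t+(\delta\rho_t+c_\delta)\Ball\text{ for all }t\ge1\big)\ge1-\alpha,
\]
where $c_\delta$ depends only on $\delta$, $\alpha$ and $D$.
\end{theorem}

Since norms on $\R^D$ are equivalent, this gives \eqref{eq:intro2}, with a constant that also depends on the norm. The proof is in Appendix~\ref{pf:sharp}. It adds a small hidden drift to the data and subtracts the posterior mean of that drift, which leaves the law of the data unchanged. Given the entire sequence, the target is then close to a Gaussian random walk whose covariance is that of the residuals.

For scalars, $G_t$ is a Brownian motion read at the times $V_t$. The law of the iterated logarithm therefore shows that, on every sequence with $V_t\to\infty$,
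\begin{equation}\label{eq:lil}
\limsup_{t\to\infty}\frac{tW_t}{\sqrt{2V_t\log\log V_t}}\ge1 .
\end{equation}
Here $\wbar_t$ can be replaced by $tW_t$ because the denominator is eventually increasing and unbounded. The stitched bounds of \cite{hrms} come arbitrarily close to this constant. They can thus be improved at leading order, in the sense of \eqref{eq:lil}, only by changing the forecaster.

More generally, Theorem~\ref{thm:sharp} says that along each sequence $\wbar_t$ is essentially a Brownian boundary in the clock $V_t$. In the other direction, every boundary that is fixed in advance can be used. This follows from the classical embedding method of Strassen \cite{strassen}.

\begin{proposition}\label{prop:embed}
Let $\cX=[0,1]$, and let $u:[0,\infty)\to[0,\infty]$ be nondecreasing with $P(|B_s|\le u(s)\text{ for all }s)\ge1-\alpha$. For each $\delta>0$ there is $c=c(\delta,\alpha)$ such that, for every universally measurable forecaster, $\Xbar_t\pm((1+\delta)u(V_t)+c)/t$ is a $(1-\alpha)$-CS.
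\end{proposition}

\begin{corollary}\label{cor:scalar}
Let $\cX=[0,1]$ and $\alpha\in(0,1)$. Uniformly over $n$ and Borel sets $A\subset[0,1]^n$,
\[
\frac{w_\alpha(A)}{L(A)}\longrightarrow q_\alpha\quad\text{as }L(A)\to\infty,
\]
where $q_\alpha$ is the $(1-\alpha)$-quantile of $\sup_{s\le1}|B_s|$.
\end{corollary}

Both are proved in Appendix~\ref{pf:scalar}. They show that the leading constant in \eqref{eq:intro2} cannot be lowered.

\section{Near-optimality of matrix empirical Bernstein bounds}\label{sec:matrix}

Now let $\cX$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[0,1]$, and let $\|\cdot\|$ be the operator norm. Set
\[
\Lambda(v)=\log(2d/\alpha)+2\log\big(2+\log(1+v)\big).
\]
For any measurable forecaster, stitching the supermartingales \eqref{eq:cr} shows that the ball around $\Xbar_t$ with radius
\begin{equation}\label{eq:eb}
W_t^\EB=\frac{3\sqrt{\|V_t\|\,\Lambda(\|V_t\|)}+2\Lambda(\|V_t\|)}{t}
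\end{equation}
is a $(1-\alpha)$-CS. With the right forecaster, this closed form competes with any other construction.

\begin{theorem}\label{thm:matrix}
Let $(C_t^1),(C_t^2),\dots$ be any $0.95$-CSs, with operator-norm halfwidths $W_t^j$, and let $\pi_j>0$ sum to one. There is a single deterministic forecaster such that, on every sequence and for all $t$ and $j$,
\begin{equation}\label{eq:matrix}
\Big\|\sum_{i\le t}(X_i-\Xhat_i)^2\Big\|\le32\,(tW_t^j)^2+16\log(3d/\pi_j).
\end{equation}
If the $W_t^j$ are Borel, there is a universally measurable forecaster for which \eqref{eq:eb}, at any level $\alpha$, satisfies
\begin{equation}\label{eq:dom}
tW_t^\EB\le3b\sqrt{\Lambda(b^2)}+2\Lambda(b^2),\qquad
b=\inf_j\Big\{6\,tW_t^j+5\sqrt{\log(3d/\pi_j)}\Big\},
\end{equation}
on every sequence and for all $t$.
\end{theorem}

The proof, together with that of \eqref{eq:eb}, is in Appendix~\ref{pf:matrix}. The comparison here is with the current width and involves no running maximum. The leading term of \eqref{eq:matrix} is dimension-free, so the factor $\sqrt\Lambda$ in \eqref{eq:dom} comes entirely from the matrix Bernstein bound.

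Chugg and Ramdas caution that reporting the tightest of several CSs requires a Bonferroni correction. In \eqref{eq:dom} the cost of the choice is added to $tW_t^j$ instead of multiplying it. Moreover, the competitors need only be valid at the single level $0.95$, while the resulting CS is available at every level.

\section{Summary}

Every CS for a drifting mean determines a forecaster whose residuals account for its width on each sequence. Up to the factors in Table~\ref{tab}, designing a narrow CS is therefore the same problem as predicting the next observation.

Three questions remain. Our forecasters come from a minimax argument, and we do not know when they can be computed efficiently. The constant $c_\delta$ in Theorem~\ref{thm:sharp} is large, and we have not determined its growth in $D$. Finally, in the operator norm a factor $\sqrt{\log d}$ separates our upper and lower bounds, and it would be interesting to find a refinement of $\|V_t\|$ that closes the gap.

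\appendix

\section{Related Work}\label{app:related}

Besides \cite{hrms,mineiro,cr}, empirical Bernstein bounds have been developed for a constant scalar mean \cite{wsr}, for smooth Banach spaces \cite{mr1}, and for matrices and operators \cite{wr,mr2}. Sharpness in these works means matching an oracle Bernstein bound. Our comparison is with all valid procedures.

The closest equivalence theorem we know of is due to Rakhlin and Sridharan \cite{rs}, who relate martingale tail bounds to deterministic regret inequalities by minimax arguments. Foster, Rakhlin and Sridharan \cite{zigzag} connect regret bounds in terms of empirical Rademacher averages with the UMD property. Those results concern regret against a comparator class. Here the starting point is an arbitrary confidence set, and the conclusion bounds the forecaster's residuals themselves.

Several ingredients are borrowed. Lemma~\ref{lem:minimax} comes from the literature on testing forecasters \cite{sandroni,vs}. Lemma~\ref{lem:agg} combines weighted averaging of experts \cite{kw}, the matrix exponential potential \cite{trw}, and an argument in the style of approachability \cite{blackwell}. The Gaussian approximation of a posterior in Lemma~\ref{lem:hidden} follows the Bernstein--von Mises and H\'ajek--Le Cam tradition \cite{vdv}. Hiding a drift by subtracting its filter is familiar from innovations processes and from models of insider trading \cite{kyle}.

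\section{Omitted Proofs}\label{app:proofs}

We use the following standard results.
\begin{itemize}
\item \emph{Kahane's inequality} \cite[Ch.~2]{kahane}. A Rademacher sum $S=\sum_i\eps_iy_i$ in a normed space satisfies $\PP(\|S\|>2s)\le4\,\PP(\|S\|>s)^2$.
\item \emph{Contraction.} If $\Phi$ is convex and $|c_i|\le1$, then $\E\Phi(\sum_ic_i\eps_iy_i)\le\E\Phi(\sum_i\eps_iy_i)$.
\item \emph{Anderson's inequality} \cite{anderson}. Decreasing the covariance of a centered Gaussian vector in the Loewner order does not decrease the probability of a symmetric convex set.
\item \emph{The S-inequality} \cite{lo}. If a closed symmetric convex set has centered Gaussian measure at least $\PP(|g_1|\le z)$, then its dilation by $\lambda\ge1$ has measure at least $\PP(|g_1|\le\lambda z)$.
\end{itemize}
Statements about infinite sequences are proved for their prefixes of length $n$, and follow on letting $n\to\infty$.

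\subsection{Proof of Theorem~\ref{thm:free}}\label{pf:free}

Take $\Pi$ from Proposition~\ref{prop:random}, and let
\[
p_t(f)=\PP(\exists s\le t:\ R_s^f\notin2K_s),\qquad p_0(f)=0 .
\]
This is nondecreasing in $t$ and depends on the data only through $x_{\le t}$. Call $f$ \emph{active} at step $i$ if $p_{i-1}(f)\le4\alpha$. Since $\int p_t\,d\Pi\le2\alpha$, the active forecasters have mass $m_i\ge1/2$. At step $i$, forecast the mean of $f(x_{<i})$ under $\Pi$ conditioned on being active. This uses only $x_{<i}$, and the resulting residuals satisfy
\begin{equation}\label{eq:avg}
m_ir_i=\int r_i^f\,\mathbf 1\{f\text{ active at }i\}\,\Pi(df).
\end{equation}

Fix $x\in\cX^n$. For paths $y=(y_1,\dots,y_n)$ in the span of $\Delta$, define the norm
\[
N(y)=\inf\{\lambda>0:\ y_t\in\lambda(2K_t+\Delta)\text{ for all }t\le n\}.
\]
Let $j$ be the last step up to $n$ at which $f$ is active, and put $\widetilde R_t^f=R^f_{t\wedge j}$. With probability at least $1-4\alpha$, we have $R_t^f\in2K_t$ for all $t<j$. Step $j$ lies in $\Delta$ and the sets $K_t$ increase, so $\PP(N(\widetilde R^f)>1)\le4\alpha$. Iterating Kahane's inequality gives
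\[
\PP\big(N(\widetilde R^f)>2^k\big)\le\tfrac14(16\alpha)^{2^k}\le4\alpha\,(0.8)^{2^k-1}.
\]
Therefore
\[
\E\big(N(\widetilde R^f)-16\big)_+\le4\alpha\sum_{k\ge4}2^k(0.8)^{2^k-1}\le3\alpha .
\]
Write $r_i/2=c_im_ir_i$ with $c_i=1/(2m_i)\le1$. Contraction, followed by \eqref{eq:avg} and Jensen's inequality, gives
\[
\E\big(N(R/2)-16\big)_+\le\int\E\big(N(\widetilde R^f)-16\big)_+\,\Pi(df)\le3\alpha .
\]
By Markov's inequality, $\PP(N(R)>38)\le\alpha$. \qed

\subsection{Proof of Corollary~\ref{cor:umd}}\label{pf:umd}

Write $\mathrm{Rad}_t=(\E_\eps\|R_t\|^2)^{1/2}$. Suppose a CS has $\wbar_n\le w$ on $A$. Theorem~\ref{thm:free} gives a forecaster with $\PP(\|R_n\|>76w+38)\le1/20$ on $A$. Iterating Kahane's inequality and integrating the tail yields $\mathrm{Rad}_n\le C(w+1)$ on $A$, with $C$ absolute. This is the lower bound.

For the upper bound, Lemma~\ref{lem:meas} gives a measurable forecaster with $\mathrm{Rad}_n\le L(A)+2$ on $A$. The process $\mathrm{Rad}_t$ is nondecreasing, with increments at most one. Let $\tau$ be the first time it exceeds $L(A)+2$, capped at $n$, so that $\mathrm{Rad}_\tau\le L(A)+3$.

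Under any law, $M_t=t(\Xbar_t-\mu_t)$ is a martingale with differences $r_i-\E_{i-1}r_i$. The vector-valued Stein inequality \cite[Theorem 4.2.23]{hnvw} states that $\|\sum_i\eps_i\E_{i-1}y_i\|_{L^2}\le\beta\|\sum_i\eps_iy_i\|_{L^2}$ for random vectors $y_i$. Taking $y_i=r_i\mathbf 1\{i\le\tau\}$, we get
\[
\|M_\tau\|_{L^2}\le\beta\Big\|\sum_{i\le\tau}\eps_i(r_i-\E_{i-1}r_i)\Big\|_{L^2}\le\beta(1+\beta)(L(A)+3).
\]
By Doob's inequality, $\max_{t\le\tau}\|M_t\|\le w:=2\beta^2\alpha^{-1/2}(L(A)+3)$ with probability at least $1-\alpha$. Report the ball of radius $w/t$ around $\Xbar_t$ if $t\le n$ and $\mathrm{Rad}_t\le L(A)+2$, and report $\cY$ otherwise. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

Put $a_k=(k+1)^2$, so that $\sum_{k\ge1}1/a_k<1$. Given residuals $r_1,\dots,r_n$ with $|r_i|\le1$, we divide time into \emph{blocks}. Set $\tau_0=0$. Block $k$ starts at $\tau_{k-1}+1$ and ends at the first time $\tau_k$ at which its sum of $|r_i|^2$ reaches $a_k^{11}$. The last block may be incomplete, and later ones are empty. The block containing $i$ is determined by $r_1,\dots,r_{i-1}$. Let $Q_k$ be the sum of $r_ir_i^\top$ over block $k$. Then $\tr Q_k\le2a_k^{11}$, and $\tr Q_k\ge a_k^{11}$ if the block is complete.

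The first lemma shows that it suffices to control covariances over complete blocks.

\begin{lemma}\label{lem:compare}
For $\delta\in(0,1)$ and $H\ge1$ there is $c=c(D,\delta,H)$ with the following property. Let $K_1\subset\dots\subset K_n$ be compact symmetric convex sets with Euclidean radii $\rho_t$. Let $Z_k$ be independent centered Gaussian vectors, indexed by the complete blocks, with
\[
Q_k\preceq\Cov(Z_k)+Ha_k^{10}I .
\]
If $p=\PP(\exists k:Z_1+\dots+Z_k\notin K_{\tau_k})$, then
\[
\PP\big(\exists t\le n:\ G_t\notin K_t+(\delta\rho_t+c)\Ball\big)\le p+\delta .
\]
\end{lemma}
\begin{proof}
We may assume $p\le1-\delta$. All constants below depend only on $D,\delta,H$. Take independent $U_k\sim N(0,Ha_k^{10}I)$, and set $e_k=c_1(a_{k+1}^{11}\log(k+2))^{1/2}$ for $k\ge0$.

Each coordinate of $U_1+\dots+U_k$ has variance at most $Ha_k^{11}$. On block $k+1$, each coordinate of $G_t-G_{\tau_k}$ is a Gaussian walk of total variance at most $2a_{k+1}^{11}$. For $c_1$ large, the Gaussian maximal inequality and a union bound show that each of the events
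\[
\{\exists k:|U_1+\dots+U_k|>e_k\},\qquad
\{\exists k,\ \exists t\text{ in block }k+1:|G_t-G_{\tau_k}|>e_k\}
\]
has probability at most $\delta/2$. Anderson's inequality, applied to the vector of all block increments, gives
\[
\PP(\forall k:G_{\tau_k}\in K_{\tau_k}+e_k\Ball)\ge\PP\Big(\forall k:\sum_{j\le k}(Z_j+U_j)\in K_{\tau_k}+e_k\Ball\Big)\ge1-p-\frac\delta2 .
\]
So with probability at least $1-p-\delta$, we have $G_t\in K_t+2e_k\Ball$ for all $t$, where $k$ is the number of blocks completed by time $t$.

It remains to show that $2e_k\le\delta\rho_t+c$. The covariance of $Z_1+\dots+Z_k$ has trace at least $\sum_{j\le k}(a_j^{11}-DHa_j^{10})$. For all large $k$, some unit direction therefore has standard deviation $s\ge c_2k^{23/2}$. Bounding the Gaussian density in that direction gives
\[
\delta\le1-p\le\PP(|Z_1+\dots+Z_k|\le\rho_{\tau_k})\le\rho_{\tau_k}/s .
\]
Thus $\rho_t\ge\rho_{\tau_k}\ge\delta c_2k^{23/2}$, whereas $e_k=O(k^{11}\sqrt{\log k})$. Hence $2e_k\le\delta\rho_t$ once $k$ exceeds a constant, and $c$ absorbs the remaining values of $k$.
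\end{proof}

The next lemma is the sharp counterpart of Lemma~\ref{lem:sym}.

\begin{lemma}\label{lem:hidden}
For $\delta\in(0,1)$ there is $c=c(D,\delta)$ such that, for every $(1-\alpha)$-CS and every finitely supported $P$ on $\cX^n$, the residuals of $f^P$ satisfy
\[
\E_P\,\PP\big(\exists t\le n:\ G_t\notin K_t+(\delta\rho_t+c)\Ball\big)\le\alpha+2\delta .
\]
\end{lemma}
\begin{proof}
Form blocks from the residuals of $f^P$, and let $k(i)$ be the block containing $i$. Let $\Sigma_i=\E_P[r_ir_i^\top\mid X_{<i}]$, and let $\Gamma_k$ be the sum of $\Sigma_i$ over block $k$. A large integer $k_0=k_0(D,\delta)$ is chosen below.

\emph{Step 1: a hidden drift.} Let $h_1,\dots,h_n\in\R^D$ be independent, with $h_k\sim\nu_k$. For $k<k_0$, $\nu_k$ is the point mass at zero. For $k\ge k_0$, it is $N(0,a_k^{-10}I)$ conditioned on $a_k^{-4}\Ball$. For $i$ in block $k$, define recursively
\[
\hhat_i=\int z\prod_{\tau_{k-1}<j<i}\big(1+\langle z-\hhat_j,r_j\rangle\big)\,\nu_k(dz).
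\]
By induction on $i$, the product is a probability density with respect to $\nu_k$. Indeed, if this holds at $i$, then $|\hhat_i|\le a_k^{-4}$. The next factor is therefore positive, and by the definition of $\hhat_i$ it does not change the integral.

Now set
\[
P^h(x)=P(x)\prod_{i\le n}\big(1+\langle h_{k(i)}-\hhat_i,r_i\rangle\big).
\]
Both $k(i)$ and $\hhat_i$ depend only on $x_{<i}$, and $r_i$ is conditionally centered under $P$. So $P^h$ is a finitely supported law, and under it $X_i$ has conditional mean $f^P(x_{<i})+\Sigma_i(h_{k(i)}-\hhat_i)$. At the end of a complete block, its target is
\begin{equation}\label{eq:target}
\tau_k\,\mu^h_{\tau_k}=b_k(x)+\sum_{j\le k}\Gamma_jh_j,
\end{equation}
where $b_k(x)$ does not depend on $h$.

Draw $h$ and then $X\sim P^h$. The product over each block integrates to one, so $X$ has law $P$. Given $X=x$, the $h_k$ are independent with laws
\[
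\nu_k^x(dz)=\prod_{i\text{ in block }k}\big(1+\langle z-\hhat_i,r_i\rangle\big)\,\nu_k(dz).
\]
Let $\pi(x)$ be the conditional probability, given $X=x$, that $\mu_t^h\notin C_t$ for some $t\le n$. Validity under each $P^h$ gives $\E_P\pi(X)\le\alpha$.

\emph{Step 2: the posterior is nearly Gaussian.} Fix $k\ge k_0$ and write $a=a_k$. Call block $k$ \emph{good} for $x$ if
\[
\nu_k^x(|z|>a^{-4}/2)\le1/4\qquad\text{and}\qquad\|\Gamma_k-Q_k\|_F\le a^{10}.
\]
The first quantity has $P$-mean $\nu_k(|z|>a^{-4}/2)\le4Da^{-2}$. The matrix $\Gamma_k-Q_k$ is a sum of martingale differences, so
\[
\E_P\|\Gamma_k-Q_k\|_F^2\le\E_P\sum_{i\text{ in block }k}|r_i|^4\le2a^{11}.
\]
Block $k$ thus fails to be good with probability at most $16Da^{-2}+2a^{-9}$.

For $|y|\le1/2$ we have $|\log(1+y)-y+y^2/2|\le|y|^3$. Apply this to $y=\langle z-\hhat_i,r_i\rangle$ with $|z|\le a^{-4}$. The errors over the block sum to at most $8a^{-12}\tr Q_k\le16/a$. Hence there is a Gaussian law
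\[
\gamma_k=N(m_k,J_k^{-1}),\qquad J_k=Q_k+a^{10}I,
\]
such that $\nu_k^x$ has density between $e^{-32/a}$ and $e^{32/a}$ with respect to $\widetilde\gamma_k$, the law $\gamma_k$ conditioned on $a^{-4}\Ball$.

We show that the conditioning has little effect on a good block. Let $z^*$ maximize the density of $\gamma_k$ on $a^{-4}\Ball$. Since $J_k\succeq a^{10}I$, the density of $\widetilde\gamma_k$ multiplied by $\exp(a^{10}|z-z^*|^2/2)$ is nonincreasing along every ray from $z^*$. Under $\widetilde\gamma_k$, the distance $|z-z^*|$ is therefore stochastically smaller than $|N(0,a^{-10}I)|$. It exceeds $a^{-4}/4$ with probability at most $16Da^{-2}$.

If $k_0$ is large, $\widetilde\gamma_k$ thus gives mass above $1/2$ to each of $\{|z|\le a^{-4}/2\}$ and $\{|z-z^*|\le a^{-4}/4\}$. These sets intersect, so $|z^*|\le\frac34a^{-4}$. An interior maximizer must equal $m_k$, and it follows that $\gamma_k(|z|>a^{-4})\le16Da^{-2}$. On a good block we conclude that
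\[
d_{\rm TV}(\nu_k^x,\gamma_k)\le c_D/a_k .
\]
Choose $k_0$ large enough that also $\sum_{k\ge k_0}c_D/a_k\le\delta/2$, and that all blocks $k\ge k_0$ are good with probability at least $1-\delta/2$.

\emph{Step 3: comparison with the bootstrap.} Fix $x$ for which all these blocks are good. For complete blocks $k\ge k_0$, draw $h_k'\sim\gamma_k$ independently and set $Z_k=\Gamma_k(h_k'-m_k)$. For $k<k_0$ set $Z_k=0$. Expanding $(\Gamma_k-J_k)J_k^{-1}(\Gamma_k-J_k)\succeq0$ gives, for $k\ge k_0$,
\[
\Cov(Z_k)=\Gamma_kJ_k^{-1}\Gamma_k\succeq2\Gamma_k-J_k\succeq Q_k-3a_k^{10}I .
\]
The covariance hypothesis of Lemma~\ref{lem:compare} therefore holds for every complete block with $H=2a_{k_0}$.

By \eqref{eq:target} and the total variation bound, there are vectors $b_k'$ such that $(Z_k)$ lies in the closed convex set
\[
F=\{(z_k):\ b_k'+z_1+\dots+z_k\in\tau_kC_{\tau_k}\text{ for all }k\}
\]
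with probability at least $1-\pi(x)-\delta/2$. A centered Gaussian measure is symmetric and log-concave, so it gives $(F-F)/2$ at least as much mass as $F$. On $(F-F)/2$, each partial sum $z_1+\dots+z_k$ lies in $K_{\tau_k}$. Lemma~\ref{lem:compare} thus applies with $p\le\pi(x)+\delta/2$. Taking expectations, and adding $\delta/2$ for the remaining $x$, proves the claim.
\end{proof}

We can now prove the theorem. For $\delta\in\{1/2,1/4,\dots\}$, let $K_t^\delta=K_t+(\delta\rho_t+c)\Ball$, with $c$ from Lemma~\ref{lem:hidden}. Lemma~\ref{lem:minimax} gives $\Pi_\delta$ such that, on every sequence,
\begin{equation}\label{eq:pidelta}
\int\PP(\exists t:\ G_t^f\notin K_t^\delta)\,\Pi_\delta(df)\le\alpha+2\delta .
\end{equation}
Let $\Pi=\sum_\delta\delta\,\Pi_\delta$. Our forecaster runs Lemma~\ref{lem:agg} with this $\Pi$ and $q(r)=rr^\top$. It restarts at the beginning of each block of its own residuals, and uses $\eta=1/(2a_k)$ in block $k$. It does not depend on $\delta$.

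Fix $x\in\cX^n$ and $\delta$. For a complete block $k$ of this forecaster, let $Q_k^f$ be the sum of $r_i^f(r_i^f)^\top$ over the same indices. By \eqref{eq:agg} and Markov's inequality,
\[
(1-2/a_k)Q_k-Q_k^f\preceq2a_k\log(Da_k/\delta^2)\,I
\]
outside a set of $f$ of $\Pi_\delta$-measure at most $\delta/a_k$. Also $2Q_k/a_k\preceq4a_k^{10}I$. So outside a set of $\Pi_\delta$-measure at most $\delta$, we have $Q_k\preceq Q_k^f+Ha_k^{10}I$ for all complete blocks, where $H=H(D,\delta)$.

For each such $f$, apply Lemma~\ref{lem:compare} to the sets $K_t^\delta$, with $Z_k=G^f_{\tau_k}-G^f_{\tau_{k-1}}$. The radius of $K_t^\delta$ is $(1+\delta)\rho_t+c$. Integrating over $f$ and using \eqref{eq:pidelta}, we obtain
\[
\PP\big(\exists t\le n:\ G_t\notin K_t+(3\delta\rho_t+c')\Ball\big)\le\alpha+4\delta,\qquad c'=c'(D,\delta).
\]

The complementary event is a closed symmetric convex set of multipliers $(g_1,\dots,g_n)$. For small $\delta$, the S-inequality shows that its dilation by some $\lambda=\lambda(\alpha,\delta)\ge1$ has probability at least $1-\alpha$, where $\lambda\to1$ as $\delta\to0$. On the dilated event,
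\[
G_t\in K_t+\big((\lambda-1+3\lambda\delta)\rho_t+\lambda c'\big)\Ball\quad\text{for all }t\le n .
\]
The coefficient of $\rho_t$ tends to zero with $\delta$, which completes the proof. \qed

\subsection{Proofs of Proposition~\ref{prop:embed} and Corollary~\ref{cor:scalar}}\label{pf:scalar}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
By the S-inequality, $|B|$ crosses $\sqrt{1+\delta}\,u$ with probability at most $\alpha-3\gamma$, for some $\gamma=\gamma(\delta,\alpha)>0$.

Fix a law for the data, with conditional variances $\sigma_i^2$. Apply the Skorokhod embedding successively to the centered conditional laws. This realizes the data together with a Brownian motion so that $t(\Xbar_t-\mu_t)=B(T_t)$. The increment $T_i-T_{i-1}$ has conditional mean $\sigma_i^2$. Its conditional second moment is at most an absolute constant times the fourth central moment of $X_i$, and hence times $\sigma_i^2$.

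Let $A_t=\sum_{i\le t}\E_{i-1}r_i^2\ge\sum_{i\le t}\sigma_i^2$. The martingales $T_t-\sum_{i\le t}\sigma_i^2$ and $A_t-V_t$ have predictable variations at most a constant times $A_t$. The Dubins--Savage inequality \cite{ds} states that $P(\exists t:N_t\ge a+b\langle N\rangle_t)\le1/(1+ab)$ for a martingale $N$ started at zero and $a,b>0$. Choose $\theta$ with $(1+\theta)/(1-\theta)=1+\delta$. For $a_0=a_0(\delta,\alpha)$ large, with probability at least $1-2\gamma$,
\[
T_t\le(1+\theta)A_t+a_0\quad\text{and}\quad(1-\theta)A_t\le V_t+a_0\qquad\text{for all }t .
\]
On this event $T_t\le(1+\delta)V_t+a$, where $a=(2+\delta)a_0$.

The process $B'(s)=(1+\delta)^{-1/2}\big(B(a+(1+\delta)s)-B(a)\big)$ is a Brownian motion, and on the same event
\[
|B(T_t)|\le\max_{s\le a}|B(s)|+\sqrt{1+\delta}\,\max_{s\le V_t}|B'(s)| .
\]
Choose $c$ so that the first term exceeds $c$ with probability at most $\gamma$. Since $u$ is nondecreasing, the second term is at most $(1+\delta)u(V_t)$ for all $t$, except with probability $\alpha-3\gamma$. A union bound finishes the proof.
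\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
Write $L=L(A)$. By Lemma~\ref{lem:meas}, some measurable forecaster has $\sqrt{V_n}\le L+2$ on $A$. Apply Proposition~\ref{prop:embed} with $u=q_\alpha(L+2)$ on $[0,(L+2)^2]$ and $u=\infty$ afterwards. This gives $w_\alpha(A)\le(1+\delta)q_\alpha(L+2)+c$.

Conversely, suppose a CS has $\wbar_n\le w$ on $A$. Take the forecaster of Theorem~\ref{thm:sharp}, and $x\in A$ on which $\sqrt{V_n}\ge L-1$. Then
\[
\PP\Big(\max_{t\le n}|B(V_t)|\le(1+\delta)w+c_\delta\Big)\ge1-\alpha .
\]
The points $V_t/V_n$ form a grid in $[0,1]$ with mesh at most $1/V_n$. By scaling and path continuity, $\max_t|B(V_t)|/\sqrt{V_n}$ converges in law to $\sup_{s\le1}|B_s|$ as $L\to\infty$, uniformly over such grids. The limit has a continuous, strictly increasing distribution function on $(0,\infty)$. Hence $(1+\delta)w+c_\delta\ge(q_\alpha-o(1))(L-1)$. In both bounds let $L\to\infty$ and then $\delta\to0$.
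\end{proof}

\subsection{Proof of Theorem~\ref{thm:matrix}}\label{pf:matrix}

Let $\Pi_j$ be given by Proposition~\ref{prop:random} for the $j$th CS. Fix a sequence and a time $t$, and put $w=tW_t^j$. Then
\[
\int\PP(\|R_t^f\|>2w)\,\Pi_j(df)\le1/10 .
\]
Let $u$ be a unit top eigenvector of $V_t^f$, and let $Y=|R_t^fu|^2$. We have $\E Y=\|V_t^f\|$ and $\E Y^2\le3(\E Y)^2$. If $\|V_t^f\|>16w^2$, the Paley--Zygmund inequality gives
\[
\PP(\|R_t^f\|>2w)\ge\PP(Y>\E Y/4)\ge3/16 .
\]
Therefore $\Pi_j(\|V_t^f\|\le16w^2)\ge1-8/15>1/3$.

Apply Lemma~\ref{lem:agg} with $\Pi=\sum_j\pi_j\Pi_j$, $q(r)=r^2$ and $\eta=1/8$. Its forecaster satisfies
\[
d\ge\int\tr\exp\Big\{\frac{V_t}{16}-\frac{V_t^f}{8}\Big\}\,\Pi(df)\ge\frac{\pi_j}{3}\exp\Big\{\frac{\|V_t\|}{16}-2w^2\Big\},
\]
which is \eqref{eq:matrix}. The quantity $\|V_t\|^{1/2}$ is a norm of $(r_1,\dots,r_t)$, namely the operator norm of the stacked matrix. Lemma~\ref{lem:meas} thus gives a measurable forecaster with
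\[
\|V_t\|^{1/2}\le\inf_j\Big\{\sqrt{32}\,tW_t^j+4\sqrt{\log(3d/\pi_j)}\Big\}+1\le b .
\]
Since \eqref{eq:eb} is increasing in $\|V_t\|$, this proves \eqref{eq:dom}.

Finally we check that \eqref{eq:eb} is valid. Write $M_t=t(\Xbar_t-\mu_t)$. Apply \eqref{eq:cr} to $X_i/2$ and $\Xhat_i/2$, with $\xi=2\lambda$ and $|\lambda|\le1/2$. Since $\psi_E(y)\le y^2$ on $[0,1/2]$, the resulting supermartingale dominates $\tr\exp\{\lambda M_t-\lambda^2V_t\}$. Use Ville's inequality for $\lambda=\pm2^{-k}$, each at level $\alpha/(2k(k+1))$. With probability at least $1-\alpha$,
\[
\|M_t\|\le2^{-k}\|V_t\|+2^k\log\big(2dk(k+1)/\alpha\big)\qquad\text{for all }t,k\ge1 .
\]
Let $v=\|V_t\|$, and take the least $k\ge1$ with $4^k\Lambda(v)\ge v$. Then $k\le1+\log(1+v)$, so the logarithm above is at most $\Lambda(v)$. Also $2^{-k}v\le\sqrt{v\Lambda(v)}$ and $2^k\le\max\{2,2\sqrt{v/\Lambda(v)}\}$. Hence $\|M_t\|\le tW_t^\EB$. \qed

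\section{Additional theoretical results}

\subsection{Measurable forecasters}

If $\cX$ is countable, every forecaster is measurable. In general, measurability costs at most an additive constant.

\begin{lemma}\label{lem:meas}
For each $t$, let $N_t$ be a norm on $(\R^D)^t$ with $N_t(r_1,\dots,r_t)\le\sum_i\|r_i\|$, and let $b_t:\cX^t\to[0,\infty]$ be Borel. If the residuals of some forecaster always satisfy $N_t\le b_t$, then those of some universally measurable forecaster always satisfy $N_t\le b_t+1$.
\end{lemma}
\begin{proof}
Round the $i$th forecast to a finite $2^{-i}$-net $\cY_i$ of $\cY$. The rounded forecaster satisfies $N_t\le b_t+1$.

A \emph{position} is a tuple $(x_1,\dots,x_t;y_1,\dots,y_{t+1})$ with $x_i\in\cX$ and $y_i\in\cY_i$. Call it $0$-safe if the residuals $x_i-y_i$ satisfy $N_s\le b_s+1$ for all $s\le t$. Call it $(m+1)$-safe if it is $0$-safe and, for every $x_{t+1}$, some $y_{t+2}$ extends it to an $m$-safe position. Coanalytic sets are closed under countable unions and intersections and under universal quantification over $\cX$. The $m$-safe positions therefore form coanalytic sets, which decrease in $m$. Their intersection, the set of \emph{safe} positions, is coanalytic too.

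The rounded forecaster shows that some position with $t=0$ is safe. Because $\cY_{t+2}$ is finite, a safe position has a safe extension for every $x_{t+1}$. Always choose the first such extension in a fixed ordering. The resulting forecaster is measurable for the $\sigma$-algebra generated by the analytic sets, and hence universally measurable.
\end{proof}

\subsection{The factor of two in high dimension}\label{app:two}

We show that the constant $c_\delta$ in Theorem~\ref{thm:sharp} must depend on the dimension. Let $\cX=\{\pm e_1,\dots,\pm e_n\}\subset\R^n$, with the Euclidean norm. Call a prefix of length $t\le n$ \emph{regular} if $x_i=\pm e_i$ for all $i\le t$.

Under any law, put $Y_i=\langle X_i,e_i\rangle$, $m_i=\E_{i-1}Y_i$ and $p_i=P(Y_i=0\mid X_{<i})$. Then $|\E_{i-1}X_i-m_ie_i|\le p_i$. On a regular prefix,
\[
\Big|\sum_{i\le t}\big(m_ie_i-X_i/2\big)\Big|^2=\frac t4-\sum_{i\le t}m_i(Y_i-m_i).
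\]
Apply the maximal Azuma--Hoeffding inequality to the last sum, and Ville's inequality to the supermartingale $\mathbf 1\{X_{\le t}\text{ regular}\}\exp(\sum_{i\le t}p_i)$. With probability at least $1-\alpha$, every regular prefix satisfies
\[
t\,\big|\mu_t-\Xbar_t/2\big|\le\Big(\frac n4+\sqrt{2n\log(2/\alpha)}\Big)^{1/2}+\log(2/\alpha).
\]
Report this ball on regular prefixes, and $\cY$ otherwise. This is a $(1-\alpha)$-CS with $\wbar_n\le(\frac12+o(1))\sqrt n$ on regular sequences.

Against any forecaster, choose the sign of $x_i=\pm e_i$ so that $\langle x_i,f(x_{<i})\rangle\le0$. Then $\sum_i|r_i|^2\ge n$. By the Paley--Zygmund inequality, each of $|R_n|^2$ and $|G_n|^2$ exceeds $\theta n$ with probability at least $(1-\theta)^2/3$, for $\theta\in(0,1)$. For $\alpha<1/3$, a band $\kappa\wbar_t+c$ with dimension-free $\kappa$ and $c$ can therefore have level $1-\alpha$ only if $\kappa\ge2(1-\sqrt{3\alpha})^{1/2}$. This exceeds $1.5$ at $\alpha=0.05$ and tends to $2$ as $\alpha\to0$.

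\end{document}
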